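\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\Lik}{\mathcal L}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}:}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\large Exact Likelihood Inference for a Functional Marked Point Process\\
with Interacting Cox-Ingersoll-Ross Marks}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the stochastic growth-interaction process, individuals arrive and die at random, and their marks are diffusions of Cox-Ingersoll-Ross type which inhibit one another. Its asymptotic likelihood theory has so far been confined to independent stationary marks, and the limit law has required one growth parameter to be known. We treat the process with interaction, sampled at a fixed but arbitrary time step, with either stationary or prescribed initial marks. We first show that one transition kernel determines all the parameters and the whole interaction function, so that there is no aliasing. We then prove that the exact maximum likelihood (ML) estimator of the full parameter vector is strongly consistent, asymptotically normal and efficient, and that its normalised error has sub-Gaussian tails. Identifiability and invertibility of the Fisher information are derived from conditions on the interaction function which do not involve the time step. These conditions are verified for a regularised area-interaction and for Lotka-Volterra competition.
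\end{abstract}

\section{Introduction}

The growth-interaction (GI) process of Renshaw and S\"arkk\"a \cite{RS1,RS2} models a population of immobile individuals, such as the trees of a forest stand. Individuals appear at random places and times and live for exponential times. Each carries a size, its mark, whose growth is slowed down by the neighbours. In the original model the marks solve a system of ordinary differential equations.

Cronie \cite{Cronie} added Brownian noise to these equations. The result is the stochastic growth-interaction (SGI) process, which has since served as a motivating example of a functional marked point process \cite{CM,CGMY}. For inference he removed the interaction, so that the marks become independent Cox-Ingersoll-Ross (CIR) processes with growth rate $\lambda$, carrying capacity $K$ and diffusion coefficient $\sigma$. His asymptotic theorems concern $n$ samples at distance $\Delta$ and marks which start in their stationary law. The normal limit further requires that $\lambda$ or $\sigma$ is known, and that the arrival rate $\alpha$ and the death rate $\mu$ satisfy
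\begin{equation}\label{old}
\log(\alpha+\mu)-\log\alpha\ge 2\mu\Delta .
\end{equation}
The treatment of $(\alpha,\mu)$ rests on the analysis of the population counts by Cronie and Yu \cite{CY}. ML-estimation of all the parameters in the presence of interaction is named in \cite[Section 8]{Cronie} as the final goal.

Here we give the asymptotic theory of that estimator, for a class of inhibitive interactions which keep the marks positive. No parameter is assumed known, condition \eqref{old} is dropped, and the initial marks need not be stationary. We use the exact likelihood and show that its maximiser is efficient. The criterion of \cite{Cronie} differs from the exact likelihood even without interaction, and Remark \ref{correction} describes the corrections to \cite{Cronie} which this entails.

Local asymptotic normality of interacting particle systems with births and deaths has been established by L\"ocherbach \cite{Loch} and by Balsollier and Lavancier \cite{BL}. In these works the system is observed continuously, so every event is seen, the likelihood is explicit and the diffusion coefficient is known. Lavancier and Le Gu\'evel \cite{LL} estimate birth and death intensities nonparametrically, and Hammer, H\"opfner and Berg \cite{HHB} estimate the diffusion coefficient of a branching system from high-frequency data. For fixed $\Delta$ two further difficulties arise.

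First, the transition density is not explicit. It averages over the unobserved paths, including those of individuals who arrive, compete and die between two samples, and the path laws for different $\sigma$ are mutually singular. We transform time and the marks so that these laws become equivalent, while the samples and the initial marks stay unchanged. Removing such a singularity by reparametrisation is an idea from Markov chain Monte Carlo \cite{RoSt}, where time changes were used in \cite{KRD}. Our transformation must also move the hidden event times, and we need moment bounds for its score.

Second, the marks form a multivariate diffusion which in general is not reversible, and for such processes different drifts can have the same transition kernel \cite{Phillips}. To exclude this aliasing we start, as Hansen and Scheinkman \cite{HS} do, from the fact that the generator commutes with the transition operator. We apply this to an exponential function of the mark of a sole survivor, and let the exponent approach the value at which the expectation becomes infinite.

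Section \ref{SecModel} defines the process and Section \ref{SecDist} gives its transition densities. The estimator is introduced in Section \ref{SecML} and the main theorems are stated in Section \ref{SecAs}. Section \ref{SecEx} contains examples and the comparison with \cite{Cronie}, and Section \ref{SecDisc} describes what remains open. The proofs are collected in the Appendix.

\section{The SGI-process}\label{SecModel}

\subsection{Temporal evolution}

Let $W\subseteq\R^d$ be a bounded Borel set with Lebesgue measure $\nu(W)>0$. A configuration is a finite set $z=\{(x_1,m_1),\dots,(x_k,m_k)\}$ with distinct locations $x_i\in W$ and marks $m_i>0$, and $|z|=k$. The reference measure $\Lambda$ gives mass one to $\emptyset$ and equals $\frac1{k!}\prod_i dx_i\,dm_i$ on configurations of size $k$.

The process $\Phi(t)$ starts from $\Phi(0)=\emptyset$. Individuals arrive at rate $\alpha\nu(W)$. Independently, each receives a uniform location, an $Exp(\mu)$ lifetime and an initial mark with law $\eta_\theta$. The marks of the living individuals solve
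\begin{equation}\label{SDE}
dM_i=\big[\lambda(1-M_i/K)-H_i(\Phi(t);\gamma)\big]dt+\sigma\sqrt{M_i}\,dW_i ,
\end{equation}
with independent Brownian motions $W_i$. Here $H_i(z;\gamma)=H((x_i,m_i),z\setminus\{(x_i,m_i)\};\gamma)$ for a measurable function $H$, and $\gamma$ lies in a compact box $\Gamma$. The pair interactions of \cite{Cronie} correspond to $H_i=-\sum_{j\ne i}h(m_i,m_j,x_i,x_j)$. The parameter $\gamma$ may be absent, for instance when $H=0$. We write
\[
\theta=(\lambda,K,\sigma,\alpha,\mu,\gamma)\in\R^D,\qquad
\beta=\alpha\nu(W),\qquad \kappa=\lambda/K,\qquad q=2\lambda/\sigma^2-1 .
\]
As in \cite{Cronie}, the first five parameters are positive and $q\ge0$. The parameter space $\Theta$ is any compact set of such vectors. We call $\theta$ \emph{regular} if $q>0$ and $\gamma$ is interior to $\Gamma$.

Two rules for the initial marks are allowed. Either $\eta_\theta$ is the Gamma law $\pi_\theta$ with shape $q+1$ and rate $2\kappa/\sigma^2$, or it is a known law $\eta$ under which $m+|\log m|$ has all moments. The second rule includes a fixed initial mark $M_0$ and the uniform law on $(0,\epsilon)$.

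\subsection{Conditions on the interaction}

The following condition is in force throughout.
\begin{itemize}
\item[(H1)] For fixed locations, $H_i$ is continuously differentiable in the marks and $\gamma$. There is a constant $C$ such that
\[
0\le H_i\le Cm_i\sum_{j\ne i}(1+m_j),\qquad
|\partial_\gamma H_i|+\Big|\sum_j m_j\partial_{m_j}H_i\Big|\le C\big(H_i+|z|\sqrt{m_i}\big).
\]
\end{itemize}
In particular, a solitary individual is not inhibited. We do not ask that the interaction be small, bounded, symmetric or pairwise. Two more conditions refer to the true value $\gamma_0$.
\begin{itemize}
\item[(H2)] If $\gamma\ne\gamma_0$, then $H(\cdot;\gamma)$ and $H(\cdot;\gamma_0)$ are not equal almost everywhere.
\item[(H3)] If $v\ne0$, then $v^T\partial_\gamma H(\cdot;\gamma_0)$ does not vanish almost everywhere.
\end{itemize}
These only say that the family $H(\cdot;\gamma)$ is not overparametrised.

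\section{Distributional properties of the SGI-process}\label{SecDist}

\subsection{The CIR-process}

When $H=0$, equation \eqref{SDE} defines a CIR-process $Y$ \cite{CIR}. It has a positive transition density $p_Y(t,m'|m)$ and stationary law $\pi_\theta$. With $\omega(t)=\sigma^2(1-e^{-\kappa t})/2\kappa$ and $a\omega(t)<1$,
\begin{equation}\label{mgf}
\E\big[e^{aY(t)}\,\big|\,Y(0)=m\big]=(1-a\omega(t))^{-(q+1)}
\exp\Big(\frac{ae^{-\kappa t}m}{1-a\omega(t)}\Big).
\end{equation}

\subsection{Transition densities}

Fix $\Delta>0$ and let $P_\theta$ be the transition kernel of the Markov chain $Z_k=\Phi(k\Delta)$. Individuals are recognised by their locations, so a transition from $z$ to $z'$ shows who died, who survived and who is new. Let $\Lambda_z$ be the measure which counts the possible sets of survivors, is Lebesgue measure on their new marks, and is $\Lambda$ on the newcomers. For $H=0$ the newcomers form a Poisson process, and the density of $P_\theta(z,\cdot)$ with respect to $\Lambda_z$ is
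\begin{align}
p^0_\theta(z,z')={}&e^{-\beta(1-e^{-\mu\Delta})/\mu}
\prod_{\rm dead}(1-e^{-\mu\Delta})\prod_{\rm survivors}e^{-\mu\Delta}p_Y(\Delta,m_i'|m_i)\nonumber\\
&\times\prod_{\rm new}\alpha\int_0^\Delta\!\!\int e^{-\mu t}p_Y(t,m_i'|m)\,\eta_\theta(dm)\,dt .\label{free}
\end{align}
Write $\E^0_{\theta,z}$ for expectation in this model, started from $z$, and put
\[
U(z)=e^{|z|}\Big(1+\sum_i(m_i+|\log m_i|)\Big).
\]

\begin{prop}\label{PropDist}
The SGI-process is well defined for all times, and no mark reaches zero. The kernel $P_\theta(z,\cdot)$ has the positive $\Lambda_z$-density
\begin{equation}\label{density}
p_\theta(z,z')=p^0_\theta(z,z')\,\E^0_{\theta,z}\Big[\exp\Big(-\sum_i\int\frac{H_i\,dW_i}{\sigma\sqrt{M_i}}
-\sum_i\int\frac{H_i^2\,dt}{2\sigma^2M_i}\Big)\Big|\,Z_1=z'\Big],
\end{equation}
where each individual contributes over the part of $[0,\Delta]$ in which it is alive. The chain has an ergodic stationary law $\Pi_\theta$, equivalent to $\Lambda$. For all $j$ and $k$,
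\begin{equation}\label{stat}
P_\theta^j(\emptyset,\cdot)\le e^{\beta/\mu}\,\Pi_\theta,\qquad
\sup_{\theta\in\Theta}\int U^k\,d\Pi_\theta<\infty .
\end{equation}
\end{prop}

\section{Maximum likelihood estimation}\label{SecML}

The data are $Z_1,\dots,Z_n$, and the exact likelihood is
\[
\Lik_n(\theta)=\prod_{k=1}^np_\theta(Z_{k-1},Z_k).
\]
For each $\theta$, expression \eqref{density} is defined only up to a null set. The next result selects a version and provides a score.

\begin{prop}\label{PropReg}
The densities can be chosen so that $\theta\mapsto p_\theta(z,z')$ is continuous for $\Lambda(dz)\Lambda_z(dz')$-almost every $(z,z')$. For regular $\theta$ there is a function $s_\theta(z,z')$, centred under $P_\theta(z,\cdot)$, such that
\[
\int\Big(\sqrt{p_{\theta+u}}-\sqrt{p_\theta}-\tfrac12u^Ts_\theta\sqrt{p_\theta}\Big)^2d\Lambda_z=o(|u|^2),\qquad u\to0,
\]
for every $z$. The Fisher information
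\[
I(\theta)=\iint s_\theta(z,z')s_\theta(z,z')^T\,P_\theta(z,dz')\,\Pi_\theta(dz)
\]
is finite.
\end{prop}

Two continuous versions give the same function $\Lik_n$ almost surely. The ML-estimator $\hat\theta_n$ is any measurable maximiser of this function over $\Theta$.

\section{Asymptotic inference}\label{SecAs}

We let $n\to\infty$ with $W$ and $\Delta$ fixed, and denote the true parameter by $\theta_0$. All three theorems hold for every $\Delta>0$ and for both rules for the initial marks.

\begin{thm}[Identifiability]\label{ThmId}
\begin{itemize}
\item[(a)] Consider two SGI-processes with the same rule for the initial marks, and with any two interaction functions satisfying (H1). If their transition kernels over time $\Delta$ agree for $\Lambda$-almost every starting configuration, then they have the same $(\lambda,K,\sigma,\alpha,\mu)$, and their interaction functions agree almost everywhere.
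\item[(b)] If $\theta_0$ is regular and (H3) holds, then $I(\theta_0)$ is positive definite.
\end{itemize}
\end{thm}

\begin{thm}[Consistency]\label{ThmCons}
Let $\theta_0\in\Theta$ and assume (H2). For each $\epsilon>0$ there are $C,c>0$ such that
\[
\P_{\theta_0}(|\hat\theta_n-\theta_0|\ge\epsilon)\le Ce^{-cn},\qquad n\ge1 .
\]
In particular, $\hat\theta_n\to\theta_0$ almost surely.
\end{thm}

\begin{thm}[Asymptotic normality and efficiency]\label{ThmAN}
Let $\theta_0$ be interior to $\Theta$ and assume (H2) and (H3). Put $I=I(\theta_0)$ and $\mathbf s_n=n^{-1/2}\sum_{k\le n}s_{\theta_0}(Z_{k-1},Z_k)$. Under $\P_{\theta_0}$ the following hold.
\begin{itemize}
\item[(a)] We have $\mathbf s_n\stackrel d\to N(0,I)$ and, uniformly for $u$ in compact sets,
\[
\log\frac{\Lik_n(\theta_0+u/\sqrt n)}{\Lik_n(\theta_0)}=u^T\mathbf s_n-\tfrac12u^TIu+o_\P(1).
\]
\item[(b)] The estimator of the full parameter vector satisfies
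\[
\sqrt n(\hat\theta_n-\theta_0)=I^{-1}\mathbf s_n+o_\P(1)\stackrel d\longrightarrow N(0,I^{-1}),
\]
and $2\log(\Lik_n(\hat\theta_n)/\Lik_n(\theta_0))\stackrel d\to\chi^2_D$.
\item[(c)] There are $C,c>0$ such that $\P_{\theta_0}(\sqrt n|\hat\theta_n-\theta_0|\ge y)\le Ce^{-cy^2}$ for all $n\ge1$ and $y\ge0$. Hence all moments of $\sqrt n(\hat\theta_n-\theta_0)$ converge.
\end{itemize}
\end{thm}

By (a) and H\'ajek's convolution theorem \cite[Chapter II]{IH}, the limit law of any regular estimator is $N(0,I^{-1})$ convolved with another law. By (b) and Le Cam's third lemma, $\hat\theta_n$ is a regular estimator and attains this bound. The $\chi^2$-limit gives confidence regions which do not require $I$ to be computed.

\section{Evaluation in particular models}\label{SecEx}

\subsection{Area-interaction}

Let $d=2$ and $\Gamma\subset(0,\infty)^2$, and let $\mathcal B_i$ be the disk with centre $x_i$ and radius $\gamma_2m_i$. For a fixed $\varepsilon>0$ put
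\[
H_i=\gamma_1\sum_{j\ne i}\frac{\nu(\mathcal B_i\cap\mathcal B_j)}{\varepsilon+\nu(\mathcal B_i)} .
\]
For $\varepsilon=0$ this would be the area-interaction of \cite{RS2}.

Each summand is at most $C\min(1,m_i^2)\le Cm_i$. For distinct centres the overlap is continuously differentiable in the radii, its partial derivatives being arc lengths. It is homogeneous of degree two in the radii and the distance together. Its derivative in the distance is minus the length of the common chord, and that length is at most $2\gamma_2m_i$. Since $W$ is bounded, Euler's identity gives
\[
\Big|\sum_jm_j\partial_{m_j}H_i\Big|=|\gamma_2\partial_{\gamma_2}H_i|
\le4H_i+\frac{C|z|m_i}{\varepsilon+\nu(\mathcal B_i)}\le C(H_i+|z|\sqrt{m_i}).
\]
Together with $\partial_{\gamma_1}H_i=H_i/\gamma_1$, this proves (H1).

For two individuals with $\mathcal B_1$ inside $\mathcal B_2$ we have $1/H_1=1/\gamma_1+\varepsilon/(\pi\gamma_1\gamma_2^2m_1^2)$. The map $\gamma\mapsto(1/\gamma_1,1/(\gamma_1\gamma_2^2))$ is injective with invertible derivative, so (H2) and (H3) hold. The theorems thus apply to all seven parameters.

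\subsection{Lotka-Volterra competition}

Let $H_i=\gamma_1m_i\sum_{j\ne i}m_je^{-\gamma_2|x_i-x_j|}$, with $\Gamma\subset(0,\infty)^2$. The derivatives in (H1) are bounded by $CH_i$. For two individuals, $\log(H_1/m_1m_2)=\log\gamma_1-\gamma_2|x_1-x_2|$, which gives (H2) and (H3).

\subsection{Independent stationary marks}

In the setting of \cite{Cronie} we have $H=0$ and $\eta_\theta=\pi_\theta$, and (H2) and (H3) are void. Put $\phi_1=e^{-\mu\Delta}$ and $\phi_2=\beta(1-\phi_1)/\mu$. Then \eqref{free} splits into a mark factor, a Bernoulli factor and a Poisson factor. In the coordinates $((\lambda,K,\sigma),\phi_1,\phi_2)$,
\[
I=\operatorname{diag}\Big(\frac\beta\mu\big(\phi_1I_Y+(1-\phi_1)I_\pi\big),\ \frac{\beta}{\mu\phi_1(1-\phi_1)},\ \frac1{\phi_2}\Big).
\]
Here $I_\pi$ is the information of $\pi_\theta$, and $I_Y$ is that of $p_Y(\Delta,\cdot|m)$ averaged over $m\sim\pi_\theta$.

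\begin{rem}\label{correction}
The stationary criterion of \cite[Corollary 3.1]{Cronie} replaces $p_Y$ by $\pi_\theta$. Successive marks of an individual have correlation $e^{-\kappa\Delta}$, so this is a composite likelihood. It is unchanged under $(\lambda,\sigma)\mapsto(c\lambda,\sqrt c\,\sigma)$, and therefore the consistency statement of \cite[Theorem 5.1]{Cronie} cannot hold for general $\Theta$ when both parameters are unknown.

When one of them is known, the criterion estimates $K$ by the mean of all recorded marks. In equilibrium, Campbell's formula shows that $\sum_i(M_i(k\Delta)-K)$ has autocovariance $\frac\beta\mu\frac{K^2\sigma^2}{2\lambda}e^{-(\mu+\kappa)j\Delta}$ at lag $j$. Summing over the lags gives the asymptotic variance
\[
\frac\mu\beta\,\frac{K^2\sigma^2}{2\lambda}\,\coth\frac{(\mu+\kappa)\Delta}2 .
\]
The last factor is missing from \cite[Theorem 5.2]{Cronie}. Our proofs do not use those two theorems.
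\end{rem}

\section{Discussion}\label{SecDisc}

The deaths help to identify the interaction. The competitors of an individual may all disappear just after a sample time, and if its mark at the next sample is exceptionally large, the probability of this depends to leading order on its own starting mark alone. This isolates one coordinate of the multivariate diffusion, however long the sampling interval is.

Condition (H1) makes the inhibition vanish as the inhibited mark tends to zero. It excludes the area-interaction with $\varepsilon=0$, which can drive a mark to zero. We therefore do not cover competitive death, which is proposed in \cite{Cronie} as a further extension. Nor do we treat a growing region with a fixed number of samples. Finally, for $H\ne0$ the expectation in \eqref{density} must be evaluated numerically, and our results concern the exact maximiser rather than a particular approximation of it.

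\appendix
\section{Appendix: Proofs}

Positive constants $C,c$ may change from line to line. In Sections \ref{AppDist} and \ref{AppReg} they are uniform over compact parameter sets. The \emph{history} of a time interval consists of the starting configuration and of the births and deaths in the interval, with their times, locations and initial marks. It is independent of the Brownian motions.

\subsection{Proof of Proposition \ref{PropDist}}\label{AppDist}

Consider the individuals alive at some time in $[0,T]$, where $T\ge\Delta$. Let $m_i^0$ be the first mark of individual $i$ in this interval. With suprema and integrals taken over its life within $[0,T]$, put
\[
M_i^*=\sup M_i,\quad J_i=\int H_i\,dt,\quad A_i=\int\frac{dt}{M_i},\quad
\Upsilon=\sum_i(1+m_i^0+|\log m_i^0|).
\]

\begin{lem}\label{moments}
Allow $\kappa$ to be replaced, in the equation of individual $i$, by a continuous function $\kappa_i(t)\in[0,\kappa]$. Almost surely, the marks stay in a compact subset of $(0,\infty)$ on $[0,T]$. For $k\ge1$, the following bounds hold for the $L^k$-norms conditional on the history.
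\begin{itemize}
\item[(a)] $\|M_i^*\|_k+\|J_i\|_k\le C(m_i^0+T)$.
\item[(b)] If $q>0$ and $T=\Delta$, then $\|A_i\|_1\le C\Upsilon/q$ and $\|A_i\|_k\le C\Upsilon/q^2$.
\item[(c)] If $i$ is alive at $T$, then $\|\log M_i(T)\|_k\le CT\Upsilon$.
\end{itemize}
\end{lem}

\begin{proof}
Between events the coefficients are locally Lipschitz, so there is a unique solution until a mark reaches $0$ or $\infty$. We stop when a mark leaves $[1/j,j]$ and let $j\to\infty$ in the bounds. We have
\[
M_i(t)+\int^tH_i\le m_i^0+\lambda T+\sigma\sup\Big|\int\sqrt{M_i}\,dW_i\Big|.
\]
By the Burkholder-Davis-Gundy (BDG) inequality, the last term has norm at most $C(T\|M_i^*\|_k)^{1/2}$. Solving the resulting quadratic inequality gives (a).

Let $X_i=\sigma\int M_i^{-1/2}dW_i$, whose total quadratic variation is $\sigma^2A_i$. It\^o's formula gives
\[
\log M_i(t)=\log m_i^0+X_i(t)+\tfrac q2\langle X_i\rangle_t-\int^t(\kappa_i+H_i/M_i).
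\]
The last integrand lies between $0$ and $\Xi=\kappa+C\sum_j(1+M_j^*)$, and $\|\Xi\|_k\le CT\Upsilon$. Hence
\begin{equation}\label{logbound}
X_i+\tfrac q2\langle X_i\rangle\le M_i^*+|\log m_i^0|+T\Xi .
\end{equation}
A Brownian motion with non-negative drift is unbounded above. So $\langle X_i\rangle$ stays finite, $X_i$ converges and $\log M_i$ stays bounded, which rules out explosion. Taking expectations in \eqref{logbound} gives the first bound in (b). Taking norms gives $q\|A_i\|_k\le C\Upsilon+C\|A_i\|_k^{1/2}$, and hence the second.

For (c), let $Y$ be the CIR-process with drift $\lambda-RY$ and with the same start and noise as $M_i$. The comparison theorem \cite[Theorem VI.1.1]{IW}, applied until $\kappa_i+H_i/M_i$ exceeds $R$, gives $M_i\ge Y$ on $\{\Xi\le R\}$. Use \eqref{mgf} with $R$ in place of $\kappa$, together with $q\ge0$ and $e^{-y}\le1/(1+y)$. At any age $t$ this gives
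\[
\E e^{-Y(t)/\epsilon}\le\frac{\epsilon}{\omega(t)+m_i^0e^{-Rt}}\le\frac{\epsilon}{\min(m_i^0,\sigma^2/2R)} .
\]
Choose $R=\epsilon^{-1/2}$ and apply Markov's inequality to $\Xi$. For $\epsilon\le1$ we obtain $\P(M_i(T)\le\epsilon)\le C(T\Upsilon+1/m_i^0)\sqrt\epsilon$. Together with (a), this proves (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropDist}]
Existence and positivity follow from the lemma. Given the history, neither the system with interaction nor the one without it explodes. Girsanov's theorem with localisation therefore makes their laws equivalent, and conditioning on $Z_1$ gives \eqref{density}.

The counts $|Z_k|$ form an irreducible chain with $\E[|Z_1|\mid Z_0]=e^{-\mu\Delta}|Z_0|+\text{const}$. This geometric drift gives an exponential moment for the return time $\tau_\emptyset$ to the empty state \cite[Chapter 15]{MT}. The bound is uniform in $\theta$, since the counts are dominated by those for the largest $\alpha$ and the smallest $\mu$. Thus $\emptyset$ is a positive recurrent atom, and
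\[
\int f\,d\Pi_\theta=\frac1{\E\tau_\emptyset}\sum_{j\ge0}\E[f(Z_j);\tau_\emptyset>j]
\]
defines an ergodic stationary law. Its counts are Poisson with mean $\beta/\mu$, so $\Pi_\theta\ge\Pi_\theta(\{\emptyset\})P^j_\theta(\emptyset,\cdot)$ gives the first part of \eqref{stat}. Since $P_\theta(\emptyset,\cdot)$ is equivalent to $\Lambda$ and $\Lambda P_\theta\ll\Lambda$, also $\Pi_\theta$ is equivalent to $\Lambda$.

Finally, $|Z_j|$ is Poisson with bounded mean and $\Upsilon$ is compound Poisson. Parts (a) and (c) of the lemma, with $T=j\Delta$, give $\E U(Z_j)^{2k}\le C(1+j)^C$. The Cauchy-Schwarz inequality in the last display completes \eqref{stat}.
\end{proof}

\subsection{Proof of Proposition \ref{PropReg}}\label{AppReg}

Fix an even integer $r>D$. In the rest of the Appendix we represent $\theta$ by the coordinates
\[
(q^{1/(2r)},\kappa,\sigma,\alpha,\mu,\gamma),
\]
and we enlarge $\Theta$ to a compact box $\bar\Theta$ in these coordinates, with $\gamma$ ranging over $\Gamma$. The original parameter is a smooth injective function of them, and the change of coordinates is a diffeomorphism where $q>0$. It therefore suffices to prove all statements in the new coordinates. The root of $q$ is taken in order to obtain bounds up to the boundary $q=0$.

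Start from $z$ and consider $[0,\Delta]$. Let $N$ be the number of events and $N_b$ the number of births, and put $\bar N=N+|z|+1\le2|z|+2N_b+1$. The history consists of the ordered list $\mathbf e$ of events without their times, and of the gaps $\ell_0,\dots,\ell_N$ between them, which sum to $\Delta$. If $n_j$ individuals are alive in gap $j$, the density of $(\mathbf e,\ell)$ with respect to a measure free of $\theta$ is
\[
g_\theta=\alpha^{N_b}\mu^{N-N_b}\exp\Big(-\beta\Delta-\mu\sum_jn_j\ell_j\Big)\prod_{\rm births}\pi_\theta(m_i^0).
\]
The last product is omitted when the initial law is known.

\step{Moving the event times}
Define new gaps $\tilde\ell_j>0$ and a number $\varsigma$ by
\begin{equation}\label{gaps}
\frac1{\ell_j}=\frac{\sigma^2}{\tilde\ell_j}+\varsigma\quad(0\le j\le N),\qquad
\sum_j\tilde\ell_j=\sum_j\ell_j=\Delta .
\end{equation}
Given either vector of gaps, the sum of the other is strictly monotone in $\varsigma$ and takes every positive value. So \eqref{gaps} defines a diffeomorphism of the open simplex, smooth in $\sigma$. The largest gap has the same index in both vectors and is at least $\Delta/(N+1)$, whence $|\varsigma|\le C\bar N$. The ratios $\rho_j=\sigma^2\ell_j/\tilde\ell_j$ satisfy $\rho_j=1-\varsigma\ell_j$ and $1/\rho_j=1+\varsigma\tilde\ell_j/\sigma^2$.

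From now on, derivatives in $\theta$ are taken with $(\mathbf e,\tilde\ell)$ fixed. Differentiating \eqref{gaps} gives
\begin{equation}\label{flow}
\frac{\partial\ell_j}{\partial\log\sigma^2}=-\ell_j+\frac{\Delta\ell_j^2}{\sum_k\ell_k^2},\qquad
\frac{\partial\log\rho_j}{\partial\log\sigma^2}=\frac{\Delta\ell_j}{\sum_k\ell_k^2}.
\end{equation}
As $\sum_k\ell_k^2\ge\Delta^2/(N+1)$, we obtain
\begin{equation}\label{rho}
\rho_j+1/\rho_j\le C\bar N,\qquad|\rho_j-1|+|\partial_\sigma\rho_j|\le C\bar N^3\tilde\ell_j .
\end{equation}
The map $\tilde\ell\mapsto\ell$ is the flow of the first equation in \eqref{flow}. The divergence of this vector field on the simplex is bounded by a polynomial in $N$, and by Liouville's formula so is the $\sigma$-derivative of the log-Jacobian. Hence $(\mathbf e,\tilde\ell)$ has a positive density $\tilde g_\theta$, smooth in $\theta$, with
\begin{equation}\label{gscore}
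|\partial_\theta\log\tilde g_\theta|\le C^{\bar N}+C\sum_{\rm births}(m_i^0+|\log m_i^0|).
\end{equation}

\step{Rescaling the marks}
The function $\rho(\xi)=\int_0^1e^{\xi y(1-y)}dy$ increases from $0$ to $\infty$, and $\rho(0)=1$. Define $\xi_j$ by $\rho(\xi_j)=\rho_j$. We have $\rho(\xi)\ge1+\xi/6$, $\rho(\xi)\le4/|\xi|$ for $\xi<0$, and $\rho'(\xi)\ge e^{-|\xi|/4}/6$. Thus \eqref{rho} gives $|\xi_j|\le C\bar N$ and $|\xi_j|+|\partial_\sigma\xi_j|\le C^{\bar N}\tilde\ell_j$.

On the $j$th new gap, with left endpoint $\tau_j$, set
\[
w(\tau_j+y\tilde\ell_j)=e^{\xi_jy(1-y)},\qquad0\le y\le1 .
\]
Then $w=1$ at the ends of every gap, and
\begin{equation}\label{w}
w+1/w+|w'|+|\partial_\sigma w|+|\partial_\sigma w'|\le C^{\bar N}.
\end{equation}
The clock $t(\tau)=\sigma^{-2}\int_0^\tau w$ maps each new gap onto the corresponding old one. Put $V_i(\tau)=M_i(t(\tau))/w(\tau)$. Given the history, there are independent Brownian motions $B_i$ such that
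\begin{equation}\label{V}
dV_i=b_i\,d\tau+\sqrt{V_i}\,dB_i,\quad
b_i=\frac{q+1}2-\chi V_i-\frac{H_i(wV;\gamma)}{\sigma^2},\quad
\chi=\frac{\kappa w}{\sigma^2}+\frac{w'}w .
\end{equation}
The processes $V_i$ and $M_i$ have the same initial values and the same values at time $\Delta$. So $Z_1$ is a function, free of $\theta$, of the complete data $(\mathbf e,\tilde\ell,V)$. The diffusion coefficient in \eqref{V} is also free of $\theta$, and the paths stay in compact subsets of $(0,\infty)$. By Girsanov's theorem, the laws $Q_\theta$ of the complete data are equivalent for all $\theta\in\bar\Theta$.

\step{The complete-data score}
Define
\begin{equation}\label{S}
S_\theta=\partial_\theta\log\tilde g_\theta+\sum_i\int\frac{\partial_\theta b_i}{V_i}\,(dV_i-b_i\,d\tau).
\end{equation}
By (H1) and \eqref{w},
\begin{equation}\label{db}
\big|\partial_\theta b_i-\tfrac12\partial_\theta q+V_i\,\partial_\theta\chi\big|\le C^{\bar N}(H_i+\sqrt{V_i}),\qquad|\partial_\theta\chi|\le C^{\bar N}.
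\end{equation}
Also $H_i^2/M_i\le CH_i\sum_{j\ne i}(1+M_j)$. Under $Q_\theta$, the quadratic variation of the sum in \eqref{S} is therefore at most
\begin{equation}\label{QV}
C^{\bar N}\sum_i\Big(|\partial_\theta q|^2A_i+1+M_i^*+J_i\sum_{j\ne i}(1+M_j^*)\Big).
\end{equation}
Given the history, Lemma \ref{moments}(b) and the Cauchy-Schwarz inequality yield, for $q>0$,
\[
\|A_i^{1/2}\|_r\le\big(\E A_i\;\E A_i^{r-1}\big)^{1/(2r)}\le C\Upsilon^{1/2}q^{-1+1/(2r)} .
\]
The power of $q$ is cancelled by $|\partial_\theta q|=2rq^{1-1/(2r)}$, and for $q=0$ this term of \eqref{QV} vanishes. By BDG, \eqref{gscore} and Lemma \ref{moments}(a), the conditional $L^r$-norm of $S_\theta$ is at most $C^{\bar N}(1+\Upsilon)^2$. Since $N_b$ is Poisson,
\begin{equation}\label{Sbound}
\|S_\theta\|_{L^r(Q_\theta)}\le CU(z)^C,\qquad\theta\in\bar\Theta .
\end{equation}

\step{Lipschitz bounds}
For two probability laws with densities $f,f'$, let $d_r=(\int|f^{1/r}-f'^{1/r}|^r)^{1/r}$. This does not depend on the dominating measure. It cannot increase when the data are replaced by a function of them, by the reverse triangle inequality for conditional $L^r$-norms.

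Let $\theta(y)=\theta+yu$, $0\le y\le1$, be a segment in $\bar\Theta$, and let $L_y=dQ_{\theta(y)}/dQ_\theta$. The integrands in Girsanov's formula are continuously differentiable in $y$. They and their derivatives are bounded, uniformly in $y$, as long as $V$ stays in a compact set. The stochastic Fubini theorem with localisation gives $\log L_y=\int_0^yu^TS_{\theta(y')}dy'$. Thus
\[
L_1^{1/r}-1=\frac1r\int_0^1L_y^{1/r}\,u^TS_{\theta(y)}\,dy .
\]
Minkowski's inequality and \eqref{Sbound} now give
\begin{equation}\label{Lip}
d_r\big(P_{\theta+u}(z,\cdot),P_\theta(z,\cdot)\big)\le d_r(Q_{\theta+u},Q_\theta)\le CU(z)^C|u| .
\end{equation}
Integrate the $r$th power of \eqref{Lip} against one fixed stationary law. Since $r>D$, Kolmogorov's criterion provides a version of $p_\theta^{1/r}$ which is continuous in $\theta$ almost everywhere.

\step{Differentiability}
Write $L^u=dQ_{\theta+u}/dQ_\theta$. The same smoothness of the integrands shows that $(\log L^u-u^TS_\theta)/|u|\to0$ in probability as $u\to0$. For a number $L\ge0$,
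\begin{equation}\label{elem}
|L-1|\le C|L^{1/r}-1|\ \text{ if }L\le2,\qquad L\le C|L^{1/r}-1|^r\ \text{ if }L>2 .
\end{equation}
By \eqref{Lip}, both $(L^u-1)/|u|$ and $(\sqrt{L^u}-1)^2/|u|^2$ are therefore uniformly integrable along any sequence $u\to0$. It follows that $L^u=1+u^TS_\theta+o(|u|)$ in $L^1$, and so $\E S_\theta=0$.

Conditioning on $Z_1$ gives the same expansion for $p_{\theta+u}/p_\theta$, with
\[
s_\theta(z,Z_1)=\E[S_\theta\mid Z_1].
\]
This ratio also satisfies \eqref{Lip}, so the same uniform integrability gives differentiability in quadratic mean (compare \cite{LCY}). By \eqref{Sbound} and \eqref{stat}, $I(\theta)$ is finite. This proves Proposition \ref{PropReg}. \qed

\medskip
We record one more consequence. The score of the complete data of $n$ successive intervals is a sum of martingale differences, with $L^r$-norms bounded by \eqref{Sbound} and \eqref{stat}. By Burkholder's inequality its $L^r$-norm is at most $C\sqrt n$. The argument for \eqref{Lip} then shows that the laws $\P^n_\theta$ of $(Z_1,\dots,Z_n)$ satisfy
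\begin{equation}\label{Lipn}
d_r(\P^n_\theta,\P^n_{\theta'})\le C\sqrt n\,|\theta-\theta'|,\qquad\theta,\theta'\in\bar\Theta .
\end{equation}

\subsection{Proof of Theorem \ref{ThmId}}

We prove the two parts together. In case (a), a dot denotes the difference between the two specifications. In case (b), put $\theta=\theta_0$, suppose that $v^TI(\theta)v=0$, and let a dot denote differentiation in the direction $v$. Since $\Pi_\theta$ is equivalent to $\Lambda$, we then have $v^Ts_\theta(z,\cdot)=0$ for $\Lambda$-almost every $z$. In both cases it suffices to prove that $\dot\alpha,\dot\mu,\dot\kappa,\dot\sigma,\dot\lambda$ and $\dot H$ vanish. In case (b), condition (H3) then gives $v=0$.

\step{The rates $\alpha$ and $\mu$}
An individual survives one step with probability $e^{-\mu\Delta}$, and $P_\theta(\emptyset,\{\emptyset\})=\exp(-\beta(1-e^{-\mu\Delta})/\mu)$. Hence $\dot\mu=\dot\alpha=0$.

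\step{Test functions}
Fix a location $x$, and call the individual at $x$ number $1$. For a function $f$ of the mark, let $F_f(z)=f(m)$ if $z=\{(x,m)\}$, and $F_f(z)=0$ otherwise. Put $u_f=P_\theta F_f$. When $f(m)=e^{am}$ with $0<a<a_*=1/\omega(\Delta)$, we write $F^a$ and $u^a$. The function
\[
\psi(t)=\frac{ae^{-\kappa(\Delta-t)}}{1-a\omega(\Delta-t)}
\]
solves $\psi'=\kappa\psi-\sigma^2\psi^2/2$ with $\psi(\Delta)=a$. Define
\[
\bar u^a(m)=\exp\Big(\psi(0)m+\lambda\int_0^\Delta\psi\Big)=e^{\psi(0)m}(1-a/a_*)^{-(q+1)} .
\]
If individual $1$ starts from $m_1$ and survives, It\^o's formula gives
\begin{equation}\label{tilt}
e^{aM_1(\Delta)}=\bar u^a(m_1)\,G\,\mathcal D,\qquad G=\exp\Big(-\int_0^\Delta\psi H_1\,dt\Big)\le1,
\end{equation}
where $\mathcal D$ is the stochastic exponential of $\int\sigma\psi\sqrt{M_1}\,dW_1$. Consequently
\begin{equation}\label{twosided}
u^a(z)\le\bar u^a(m_1)\ \text{ if }(x,m_1)\in z,\qquad
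u^a(\{(x,m)\})\ge e^{-(\beta+\mu)\Delta}\,\bar u^a(m).
\end{equation}
The lower bound comes from the history without events and \eqref{mgf}.

\step{The parameters $\kappa$ and $\sigma$}
We show that $\dot\psi(0)=0$ for all small $a$. Since $1/\psi(0)=e^{\kappa\Delta}(1/a-\omega(\Delta))$, this gives $\dot\kappa=\dot\sigma=0$. In case (a) it is immediate, because \eqref{twosided} gives $m^{-1}\log u^a(\{(x,m)\})\to\psi(0)$ as $m\to\infty$.

In case (b), take $a\le\kappa/\sigma^2$. Then $2a<a_*$, so $F^a(Z_1)$ is square integrable. Moreover $\psi$ is increasing and $\sigma^2\psi\le\kappa$. Start from $\{(x,m)\}$, and let $m\to\infty$ through values at which the score $v^Ts_\theta$ vanishes. Let $\mathcal A$ be the event that individual $1$ is the only one alive at time $\Delta$.

For each history in $\mathcal A$, change measure by $\mathcal D$. This replaces $\kappa$ by $\kappa_1=\kappa-\sigma^2\psi$ for individual $1$. Lemma \ref{moments} applies to the new system. In particular it does not explode, so the new measure is a probability. Denoting it by a tilde, we get from \eqref{tilt} and $\E[F^a(Z_1)\,v^TS_\theta]=0$ that
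\begin{equation}\label{zero}
\tilde\E[\1_{\mathcal A}\,G\,v^TS_\theta]=0 .
\end{equation}

Put $\Psi(\tau)=w(\tau)\psi(t(\tau))$. In the time scale of \eqref{V}, the change of measure reads $dB_1=d\tilde B_1+\Psi\sqrt{V_1}\,d\tau$. Thus
\[
v^TS_\theta=\tilde S+\int_0^\Delta\Psi\,\dot b_1\,d\tau ,
\]
where $\tilde S$ is $v^TS_\theta$ with $B_1$ replaced by $\tilde B_1$. In each product $J_i(1+M_j^*)$ in \eqref{QV}, at most one factor belongs to individual $1$. Hence Lemma \ref{moments} and \eqref{gscore} give $\tilde\E[\1_{\mathcal A}\tilde S^2]=O(m)$.

Variation of constants in the equation for $M_1$ shows that
\[
\sup_{t\le\Delta}\Big|M_1(t)-m\,e^{-\int_0^t\kappa_1}\Big|\le J_1+R_m ,
\]
where $R_m$ has conditional $L^2$-norm $O(\sqrt m)$, uniformly in the history. Also
\[
E(\tau):=\frac1{w(\tau)}\exp\Big(-\int_0^{t(\tau)}\kappa_1\Big)=\exp\Big(-\int_0^\tau(\chi-\Psi)\Big).
\]
By \eqref{db}, therefore,
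\[
\Big|\int_0^\Delta\Psi\dot b_1\,d\tau+m\int_0^\Delta\Psi\dot\chi E\,d\tau\Big|
\le C^{\bar N}\big(1+J_1+R_m+\sqrt{M_1^*}\big).
\]
The second integral does not depend on the history. Indeed, $\Psi'=\chi\Psi-\Psi^2/2$, and differentiation in the direction $v$ gives $(E\dot\Psi)'=\Psi\dot\chi E$. Since $\Psi(\Delta)=a$ and $\Psi(0)=\psi(0)$, the integral equals $-\dot\psi(0)$.

Finally, $GJ_1\le J_1e^{-\psi(0)J_1}$ is bounded. So \eqref{zero} becomes
\[
0=m\,\dot\psi(0)\,\tilde\E[\1_{\mathcal A}G]+O(\sqrt m).
\]
The history without events gives $\tilde\E[\1_{\mathcal A}G]\ge e^{-(\beta+\mu)\Delta}$. Hence $\dot\psi(0)=0$.

\step{The backward equation}
The generator of $\Phi$ is
\begin{align*}
\G_\theta F(z)={}&\sum_i\Big(\tfrac{\sigma^2}2m_i\partial_{m_i}^2+(\lambda-\kappa m_i-H_i)\partial_{m_i}\Big)F(z)
+\mu\sum_i\big(F(z\setminus\{(x_i,m_i)\})-F(z)\big)\\
&+\alpha\int_W\!\int\big(F(z\cup\{(y,m)\})-F(z)\big)\,\eta_\theta(dm)\,dy .
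\end{align*}
Let $f$ be smooth on $[0,\infty)$ with bounded support. Then $\G_\theta F_f$ is bounded. It involves neither $H$ nor $\eta_\theta$, because a solitary individual is not inhibited and a birth at exactly $x$ has probability zero. Put $g_f=P_\theta\G_\theta F_f$. For an integrable stopping time $\tau$, the strong Markov property and Dynkin's formula for $F_f$ give
\[
\E_zu_f(\Phi(\tau))-u_f(z)=\E_z\int_\Delta^{\Delta+\tau}\G_\theta F_f(\Phi(t))\,dt=\E_z\int_0^\tau g_f(\Phi(t))\,dt .
\]

Call the set of configurations with given locations a \emph{fibre}. It is a copy of $(0,\infty)^k$. Let $\tau$ be the first time at which an event occurs or the marks leave a given ball, whose closure lies in the fibre. The last display is then the Feynman-Kac representation of $u_f$ for the mark diffusion killed at rate $\beta+\mu k$, with bounded measurable source and boundary data. On the ball this diffusion is uniformly elliptic, with $C^1$ coefficients.

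We use the following standard facts. A function with such a representation is $C^1$, belongs to $W^{2,p}_{\rm loc}$ for every finite $p$, and solves the corresponding equation almost everywhere. Its local $W^{2,p}$-norms are bounded in terms of the suprema of the function and of the source. For continuous boundary data this is \cite[Theorem 9.11 and Corollary 9.18]{GT} combined with It\^o's formula for Sobolev functions \cite[Section 2.10]{Krylov}, and the interior estimate extends it to bounded measurable data by a monotone class argument. Thus $u_f$ is $C^1$ on every fibre, and
\begin{equation}\label{backward}
\G_\theta u_f=g_f\quad\text{almost everywhere on every fibre.}
\end{equation}

\step{The commutation identity}
Call a fibre \emph{good} if, for almost all marks, the two kernels agree (case (a)) or $v^Ts_\theta$ vanishes (case (b)). Call it \emph{very good} if it is good, every fibre obtained by deleting one location is good, and almost every fibre obtained by adding one location is good. By Fubini's theorem almost every fibre is very good. We claim that, almost everywhere on each very good fibre,
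\begin{equation}\label{comm}
\sum_i(\dot\lambda-\dot H_i)\,\partial_{m_i}u_f(z)
+\alpha\int_W\!\int u_f(z\cup\{(y,m)\})\,\dot\eta(dm)\,dy=\dot\lambda\,u_{f'}(z),
\end{equation}
where $\dot\eta$ is a finite signed measure.

In case (a), the two functions $u_f$ agree everywhere on good fibres, by continuity. Subtracting the two equations \eqref{backward} gives \eqref{comm}.

In case (b), let a superscript $\epsilon$ refer to the parameter $\theta+\epsilon v$. Along this line $\alpha,\mu,\kappa$ and $\sigma$ are constant. The quotients $d^\epsilon=(u_f^\epsilon-u_f)/\epsilon$ satisfy
\begin{equation}\label{quot}
\G^\epsilon d^\epsilon=\frac{g_f^\epsilon-g_f}\epsilon-\frac{\G^\epsilon-\G_\theta}\epsilon\,u_f .
\end{equation}
By \eqref{Lip}, both $d^\epsilon$ and $(g_f^\epsilon-g_f)/\epsilon$ are bounded by $CU^C$. The last term of \eqref{quot} contains no second derivatives. So the right side of \eqref{quot} and the jump terms on its left side are locally bounded, uniformly in $\epsilon$. Hence $d^\epsilon$ is bounded in $W^{2,p}_{\rm loc}$ on each fibre.

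The pointwise limit $\E_z[F_f(Z_1)\,v^Ts_\theta]$ of $d^\epsilon$ is therefore continuous on fibres, and so it vanishes everywhere on good ones. On a very good fibre, the differential terms of $\G^\epsilon d^\epsilon$ tend to zero weakly, and the jump terms tend to zero by dominated convergence. Moreover, $\G^\epsilon F_f-\G_\theta F_f=(\lambda^\epsilon-\lambda)F_{f'}$, so $(g_f^\epsilon-g_f)/\epsilon\to\dot\lambda u_{f'}$ almost everywhere. Letting $\epsilon\to0$ in \eqref{quot} proves \eqref{comm}.

\step{The parameter $\lambda$}
Choose $x$ so that the fibre with the single location $x$ is very good. There $H_1=0$. Integrate \eqref{comm} over $m\in[1,2]$, and let $f$ tend to $e^{am}$ through smooth cut-offs. Dominated convergence and \eqref{twosided} give, with $C$ independent of $a<a_*$,
\[
|\dot\lambda|\big(e^{-(\beta+\mu)\Delta}-e^{-\psi(0)}\big)\bar u^a(2)\le C\int_1^2\bar u^a(m)\,dm\le\frac{C\,\bar u^a(2)}{\psi(0)} .
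\]
As $a\uparrow a_*$ we have $\psi(0)\to\infty$. Thus $\dot\lambda=0$, and then also $\dot\eta=0$.

\step{The interaction}
We first show that, for every configuration $z$ containing $(x,m_1)$,
\begin{equation}\label{limit}
\lim_{a\uparrow a_*}\frac{\log u^a(z)}{\psi(0)}=m_1 .
\end{equation}
The upper bound follows from \eqref{twosided}, since $\log\bar u^a(m_1)=\psi(0)m_1+O(\log\psi(0))$.

For the lower bound put $\epsilon=\psi(0)^{-2}$. For $a$ close to $a_*$ the function $\psi$ is decreasing, and its differential equation gives $\psi(\epsilon)\ge\psi(0)-\sigma^2/2$. With probability at least $c\epsilon^{|z|-1}$, there is no birth in $[0,\epsilon]$, individual $1$ survives and all the others die. Fix $\delta\in(0,m_1)$. Given any such history, $M_1(\epsilon)\ge m_1-\delta$ with probability at least $1/2$ once $\epsilon$ is small, because the coefficients are bounded while the marks remain close to their starting values. Requiring that no event occurs after time $\epsilon$, and using \eqref{mgf}, we get
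\[
u^a(z)\ge c\,\epsilon^{|z|-1}e^{\psi(\epsilon)(m_1-\delta)} .
\]
Since $\delta$ is arbitrary, \eqref{limit} follows.

Now take a very good fibre, and let $x$ be any of its locations. By \eqref{comm} and continuity, $\sum_i\dot H_i\,\partial_{m_i}u_f=0$ on the whole fibre. The vector field $(\dot H_i)_i$ is continuous, so by Peano's theorem a local integral curve passes through each point. Every $u_f$ is constant along this curve. By monotone convergence so is every $u^a$, and by \eqref{limit} so is $m_1$. Hence $\dot H_1=0$ at the point. The point and the location $x$ were arbitrary, so $\dot H=0$ almost everywhere. \qed

\subsection{Proofs of Theorem \ref{ThmCons} and Theorem \ref{ThmAN}}

We use the method of Ibragimov and Has'minskii \cite[Chapter I]{IH}. All probabilities refer to $\theta_0$. Put $R_n(\theta)=\Lik_n(\theta)/\Lik_n(\theta_0)$ and
\[
h(\theta)=1-\E R_2(\theta)^{1/2}=\tfrac12\E\big(R_2(\theta)^{1/2}-1\big)^2 .
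\]

\step{Separation}
The function $h$ is continuous by \eqref{Lipn}. The law of $Z_1$ is equivalent to $\Lambda$, so Theorem \ref{ThmId}(a) and (H2) give $h(\theta)>0$ for $\theta\ne\theta_0$.

Under the assumptions of Theorem \ref{ThmAN}, the score of two observations is $s_{\theta_0}(\emptyset,Z_1)+s_{\theta_0}(Z_1,Z_2)$. The two terms are orthogonal. The second has a positive definite covariance matrix by Theorem \ref{ThmId}(b), since the law of $Z_1$ is equivalent to $\Pi_{\theta_0}$. Fatou's lemma near $\theta_0$, and compactness elsewhere, then give
\begin{equation}\label{quad}
h(\theta)\ge c|\theta-\theta_0|^2,\qquad\theta\in\bar\Theta .
\end{equation}

\step{Large deviations of the likelihood ratio}
Let $N_n^\emptyset$ be the number of $j<\lfloor n/2\rfloor$ with $Z_{2j}=\emptyset$. The return times to $\emptyset$ at step $2\Delta$ are iid with an exponential moment, so $\P(N_n^\emptyset\le cn)\le Ce^{-cn}$. Each block of two steps multiplies $R_n^{1/2}$ by a factor of conditional mean at most $1$, and this mean is $1-h\le e^{-h}$ if the block starts from $\emptyset$. Hence $\E[R_n^{1/2}e^{hN_n^\emptyset}]\le1$. Since $h\le1$, the Cauchy-Schwarz inequality gives
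\begin{equation}\label{decay}
\E R_n(\theta)^{1/4}\le\big(\E e^{-h(\theta)N_n^\emptyset}\big)^{1/2}\le Ce^{-cnh(\theta)} .
\end{equation}

By \eqref{Lipn} and $r>D$, the oscillation of $R_n^{1/r}$ on a set of diameter $\delta/\sqrt n$ has $L^r$-norm at most $C\delta$. This is the Kolmogorov chaining bound \cite[Theorem 2.2.4]{VW}. Let $\mathcal C\subseteq\bar\Theta$ have diameter at most $\varrho/\sqrt n$, where $\varrho\ge1$, and suppose that $nh\ge y\ge0$ on $\mathcal C$. For $\delta\le1$, divide $\mathcal C$ into at most $C(\varrho/\delta)^D$ pieces of diameter $\delta/\sqrt n$, and select a point in each. If $R_n$ reaches $1$ on a piece, then either the value of $R_n^{1/r}$ at the selected point or its oscillation is at least $1/2$. Using \eqref{decay} and choosing $\delta=e^{-cy/r}$, we obtain
\begin{equation}\label{sup}
\P\Big(\sup_{\mathcal C}R_n\ge1\Big)\le C(\varrho/\delta)^D(e^{-cy}+\delta^r)\le C\varrho^De^{-c(1-D/r)y}.
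\end{equation}

\step{Consistency and tails}
We always have $R_n(\hat\theta_n)\ge1$. Apply \eqref{sup} to $\{|\theta-\theta_0|\ge\epsilon\}$, with $\varrho=C\sqrt n$ and $y$ proportional to $n$. Together with the Borel-Cantelli lemma this proves Theorem \ref{ThmCons}.

Under \eqref{quad}, apply \eqref{sup} to the shells $\{j\le\sqrt n|\theta-\theta_0|<j+1\}$, with $\varrho=2j+2$ and $y=cj^2$. Summing over $j$ gives the tail bound in Theorem \ref{ThmAN}(c).

\step{Local asymptotic normality}
Write $s_k=s_{\theta_0}(Z_{k-1},Z_k)$. The law of the chain started from $\emptyset$ has a bounded density with respect to that of the stationary chain. The ergodic theorem and the martingale central limit theorem therefore give $n^{-1}\sum_ks_ks_k^T\to I$, $\max_{k\le n}|s_k|=o_\P(\sqrt n)$ and $\mathbf s_n\stackrel d\to N(0,I)$.

Fix $u$ and put $\zeta_k=(p_{\theta_0+u/\sqrt n}/p_{\theta_0})^{1/2}(Z_{k-1},Z_k)-1$. By \eqref{Lip} and \eqref{elem}, $n\E[\zeta_k^2\mid Z_{k-1}]\le CU(Z_{k-1})^C$. Proposition \ref{PropReg}, \eqref{stat} and dominated convergence give
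\[
\sum_{k\le n}\E\Big(\zeta_k-\frac{u^Ts_k}{2\sqrt n}\Big)^2\longrightarrow0 .
\]
Hence, in probability, $\max_k|\zeta_k|\to0$, and both $\sum_k\zeta_k^2$ and $\sum_k\E[\zeta_k^2\mid Z_{k-1}]$ tend to $u^TIu/4$. Moreover,
\[
2\sum_k\big(\zeta_k-\E[\zeta_k\mid Z_{k-1}]\big)=u^T\mathbf s_n+o_\P(1),\qquad
2\E[\zeta_k\mid Z_{k-1}]=-\E[\zeta_k^2\mid Z_{k-1}].
\]
Expanding $2\sum_k\log(1+\zeta_k)$ to second order gives Theorem \ref{ThmAN}(a) for fixed $u$. By \eqref{Lipn}, the fields $u\mapsto R_n(\theta_0+u/\sqrt n)^{1/r}$ are tight in the uniform norm on compact sets. The expansion is therefore uniform on such sets.

\step{Asymptotic normality}
The quadratic in (a) is strictly concave, with maximiser $I^{-1}\mathbf s_n$. This sequence is tight, and so is $\sqrt n(\hat\theta_n-\theta_0)$ by the tail bound. As $\theta_0$ is interior to $\Theta$, the uniform expansion forces their difference to tend to zero in probability. Substituting into the expansion gives $2\log R_n(\hat\theta_n)=\mathbf s_n^TI^{-1}\mathbf s_n+o_\P(1)$. This proves (b), and the convergence of moments follows from (b) and the tail bound. \qed

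\end{document}
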